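# On the Convergence of Every Iterate in Continual Learning with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner is in use while it trains, so each model it produces should fit the data seen so far. For smooth nonconvex losses, Han et al. (2023) state an $O(T^{-1/2})$ bound on the squared gradient norm of the best of $T$ replay iterates. Their analysis covers two tasks that do not interfere on average, and it does not account for the memory size. In this paper, we determine the optimal rates on arbitrary, even adaptively chosen, task streams. With $m$ stored examples and one gradient evaluation per step on average, our method achieves $O(t^{-2/3}+m^{-2/3})$ at **every** step $t$. If the limit of one evaluation is enforced at each step, this rate remains attainable on average over time, but the optimal rate for every iterate becomes $t^{-1/2}+m^{-2/3}$. We prove matching lower bounds for all three rates. The rates are free of the dimension and of logarithmic factors.

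## 1 Introduction

Continual learning asks a model to absorb a non-stationary stream after most of the earlier data has become unavailable. Memory-based methods counter the resulting forgetting by storing a few examples and replaying them (Lopez-Paz and Ranzato, 2017; Chaudhry et al., 2019).

Han et al. (2023) analyze these methods as nonconvex finite-sum optimization. They fix an observation point in the stream, write $f$ for the loss of the visited data and $g$ for the loss of the current task, and study the update
$$x^{t+1}=x^t-\alpha_t\nabla f_{I_t}(x^t)-\beta_t\nabla g_{J_t}(x^t),\tag{1}$$
where the batch $I_t$ comes from the memory. Their main result (Theorem 4.6 there) states that $\min_t\mathbb E\|\nabla f(x^t)\|^2=O(T^{-1/2})$ when $\beta_t<\alpha_t=c/\sqrt T$.

This statement has three limitations. It concerns only the best iterate. Its proof assumes that the gradients of the two tasks are orthogonal on average, which is called the moderate case. Finally, the proof treats a reused memory as unbiased, and Proposition 4.1 shows that the conclusion can fail for this reason.

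We let the observation point move with the stream and bound $\mathbb E\|\nabla h_t(x^t)\|^2$, where $h_t$ is the loss of all data visited by step $t$. Our contributions are as follows.

- We give a replay method that attains the rates below under weaker assumptions than those of Han et al. Any number of tasks and any interference are allowed.
- We show that a new task of very small weight can cost as much as training from scratch, despite extensive training on the previous task. This separates the last row of the table from the others.
- We show that the memory term is optimal for every rule that selects stored examples, even with side information and unlimited computation.

| Gradient budget | Guarantee | Optimal rate |
|---|---|---|
| one per step on average | every iterate | $T^{-2/3}+m^{-2/3}$ |
| one in each step | average over time | $T^{-2/3}+m^{-2/3}$ |
| one in each step | every iterate | $T^{-1/2}+m^{-2/3}$ |

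## 2 Related Work

**Memory-based methods.** Keshri et al. (2024) extend the analysis of Han et al. to federated learning under a bounded-bias assumption. Gong et al. (2026) and Zheng et al. (2026) bound generalization and forgetting through information and stability. Chen et al. (2022) prove memory lower bounds in a PAC model.

**Tracking an average loss.** Hazan et al. (2017) keep a sliding-window average of nonconvex losses nearly stationary, with the whole window stored. We borrow their idea of descending only when needed and charging the work to the drift of the loss. Mavrothalassitis et al. (2024) minimize every prefix average of strongly convex losses using sparse checkpoints and unlimited memory. They leave the case without strong convexity open.

**Variance reduction in the nonconvex setting.** The exponent $2/3$ is known for a single task. We use the estimator of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018), and Lemma 5.2 follows Wang et al. (2019). Our oracle lower bound builds on the chains of Carmon et al. (2020) and Arjevani et al. (2023). It hides directions in weakly informative components, in the spirit of Peng et al. (2026), who settle the single-task finite-sum problem under individual smoothness. The new feature is a chain that stays invisible until the second task arrives.

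**Adaptive streams.** Retiring randomness after use is the principle of sketch switching (Ben-Eliezer et al., 2020). Our memory lower bound adapts the strategy of tracing and erasing samples (Hardt and Ullman, 2014; Steinke and Ullman, 2015), with a correlation test as in Dwork et al. (2015) and Attias et al. (2024).

## 3 Preliminaries

At step $t=1,2,\dots$ the environment presents a finite dataset $C_t$ with mean loss $g_t:\mathbb R^d\to\mathbb R$. A task may be repeated for many steps. The learner can access $C_t$ and a memory of at most $m$ examples, and it publishes a model $x^t$. The stream is *adaptive*: $C_t$ may depend on the earlier published models, while the learner's coins and memory are private. The loss of the visited data is
$$h_t=\frac1t\sum_{s=1}^t g_s .$$
This plays the role of the previous-task loss $f$ at observation point $t$. Let $\mathcal D_t$ be the law of a uniform example from $C_s$, with $s$ uniform on $\{1,\dots,t\}$.

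**Assumption 3.1.** For known $L,\Delta,\sigma>0$ and an initial model $x^0$:

1. Every example loss has an $L$-Lipschitz gradient.
2. At every $x$, the gradient of a uniform example of $C_t$ has variance at most $\sigma^2$.
3. We have $g_1(x^0)-\inf g_1\le\Delta$ and, after adding a constant to each $g_t$, $\sup_x|g_t(x)-g_1(x)|\le\Delta$.

Han et al. bound the range $\sup g_t-\inf g_t$ of each task, which implies the third condition. Our condition also permits a shared unbounded term such as weight decay. We put
$$G^2=\sigma^2+6L\Delta,\qquad W=\min\{\sigma^2,L\Delta\},$$
and $\lesssim$ hides universal constants.

An incremental first-order oracle (IFO) call returns the loss and gradient of one accessible example at one point. A learner is *$b$-amortized* if it makes at most $bt$ calls in the first $t$ steps, for all $t$. It is *$b$-real-time* if it makes at most $b$ calls in each step.

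## 4 Continual Learning as Nonconvex Tracking

We first describe the memory scheme, and then state the upper and lower bounds. All proofs are in the appendices.

### 4.1 Memory-based Learning with Unbiased Replay

Two error terms are missing from the bound stated for (1).

**Proposition 4.1.** *The following hold for one-dimensional smooth losses of bounded range.*

*(a) For every $m$ there is an instance with $g\equiv0$ on which (1), with a uniformly sampled episodic memory of size $m$, has $\inf_t\mathbb E|f'(x^t)|^2\ge\frac12\binom{2m}{m}^{-1}$ for all step sizes.*

*(b) For every $\rho\in(0,1)$ there is an instance on which (1), with exact gradients and $\beta_t=\rho\alpha_t$, has $|f'(x^t)|^2=\rho^2/(1+\rho^2)$ for all $t$.*

Part (a) arises because the iterate depends on the memory. We therefore read each memory slot once, and reserve slots for the future.

For $n=1,2,4,\dots$, *epoch $n$* consists of the steps $n\le t<2n$. It has a parameter $q=q_n$, which is a power of two, and a *pool* of $N=8q^3$ independent slots. Each slot draws $\kappa$ uniformly from $\{1,\dots,n\}$ in advance. It stays empty until step $\kappa$, when it takes a uniform example of $C_\kappa$. At each step $s\in(n,2n)$ it is overwritten with probability $1/s$ by a uniform example of $C_s$, as in reservoir sampling (Vitter, 1985).

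A pool is *regular* if, for every $i\ge1$, at most $N(2^{-i}+(3/4)^i)$ of its slots have $\kappa\le2^{-i}n$. An irregular pool stores nothing, and its epoch is *idle*. A regular pool is empty until $O(\log N)$ epochs before its own, so only finitely many pools are needed at a time.

**Algorithm 1 (Single-use replay).** Publish $x^1=x^0$. In each epoch $n$:

1. Set the working point to $x^0$.
2. At each *checkpoint* $\tau=n+rn/q$, $0\le r<q$, freeze a copy of the unopened slots.
3. Run a *job* for $h_\tau$ (Section 5) from the working point, opening slots in a fixed order. Spread its calls evenly over the steps before the next checkpoint. In an idle epoch, the job returns $x^0$.
4. Publish the result $\hat x_\tau$ from the next checkpoint until it is replaced.

We use three modes. In each, $q_n$ is the largest power of two that meets the constraint. If there is none, we set $q_n=1$, create no pool, and make the epoch idle.

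| Mode | Job | Constraint |
|---|---|---|
| A | adaptive | $64q^3\le\min\{n,m\}$ |
| B | fixed | $64q^3\le\min\{n,m\}$ |
| C | adaptive | $64q^4\le n$ and $64q^3\le m$ |

**Lemma 4.2.** *Algorithm 1 never stores more than $7m/8$ examples, and a pool is irregular with probability at most $q^{-3}$.*

*Fix an epoch with a pool, and consider the* comparison run, *in which that pool is used whether or not it is regular. Conditionally on the tasks and computations so far, each slot opened by the job at $\tau$ has law $\mathcal D_\tau$.*

### 4.2 Theoretical Convergence Analysis

**Theorem 4.3.** *On every adaptive stream satisfying Assumption 3.1, Algorithm 1 has the following guarantees.*

*(A) Mode A is $1$-amortized, and for every $t\ge1$,*
$$\mathbb E\|\nabla h_t(x^t)\|^2\lesssim G^2\big(t^{-2/3}+m^{-2/3}\big).$$

*(B) Mode B is $1$-real-time, and for every $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla h_t(x^t)\|^2\lesssim G^2\big(T^{-2/3}+m^{-2/3}\big).$$

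*(C) Mode C is $1$-real-time, and for every $t\ge1$,*
$$\mathbb E\|\nabla h_t(x^t)\|^2\lesssim G^2\big(t^{-1/2}+m^{-2/3}\big).$$

Thus mode A reaches squared gradient norm $\epsilon$ after $O(\epsilon^{-3/2})$ IFO calls, compared with the $O(\epsilon^{-2})$ stated by Han et al. A fixed memory of $O(\epsilon^{-3/2})$ examples then maintains this accuracy in expectation at every later step.

For a direct comparison, we record the case of one fixed observation point. There is no drift here, so the bound is essentially that of SPIDER.

**Corollary 4.4.** *Let a previous task $P$ and a current task $C$ satisfy Assumption 3.1, with losses $f,g$ of range at most $\Delta$. Let $\rho\in[0,1]$. Given $|P|$, a uniform $m$-subset of $P$, and access to $C$, at most $T$ IFO calls produce $\hat x$ with*
$$\mathbb E\|\nabla f(\hat x)+\rho\nabla g(\hat x)\|^2\lesssim G^2\big(T^{-2/3}+m^{-2/3}\big).$$
*Hence $\mathbb E\|\nabla f(\hat x)\|^2\lesssim G^2(T^{-2/3}+m^{-2/3}+\rho^2)$. The term $\rho^2$ can be dropped if $\mathbb E\langle\nabla f(\hat x),\nabla g(\hat x)\rangle\ge0$.*

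### 4.3 Optimality of the Rates

**Theorem 4.5.** *Let $T\ge4$ and $1\le b\le T$. For each claim below there is a distribution over non-adaptive two-task streams satisfying Assumption 3.1 on which the claim holds. The learner may have unlimited memory, and it accesses the losses through IFO calls.*

*(a) Every $b$-real-time learner has $\mathbb E\|\nabla h_T(x^T)\|^2\gtrsim W(bT)^{-1/2}$.*

*(b) Every $b$-amortized learner has $\mathbb E\|\nabla h_t(x^t)\|^2\gtrsim W(bT)^{-2/3}$ for all $t\in[3T/4,T]$.*

In (a), a task of weight about $1/R$ exposes a part of the previous loss that takes about $R^3$ calls to descend. The task acquires this weight in about $T/R$ steps. A real-time learner therefore needs $bT/R\gtrsim R^3$ to keep the gradient norm below order $1/R$.

**Theorem 4.6.** *Let $m\ge1$, $B\ge0$ and $T\ge8\lceil m^{1/3}\rceil$. Consider a learner that sees each current task in full and has unlimited computation. Its only restriction is that, at the end of step $\lceil T/2\rceil$, it retains just its random seed, at most $m$ examples of its choice, and $B$ bits. In a dimension of order $m^3\log(B+2)$, some adaptive stream satisfying Assumption 3.1 forces*
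$$\frac1T\sum_{T/2<t\le T}\mathbb E\|\nabla h_t(x^t)\|^2\gtrsim Wm^{-2/3}.$$

This class includes Algorithm 1. Its vectors can be recomputed from its seed and the slots opened in the last two epochs, and keeping these slots raises the storage to at most $m$.

If $32\le T$ and $m\le T$, Theorem 4.6 applies. If $m>T$, the memory term is dominated by the other term. For fixed $L,\Delta,\sigma$, the three rates of Theorem 4.3 are therefore minimax optimal, with "every iterate" measured by $\max_{T/2<t\le T}\mathbb E\|\nabla h_t(x^t)\|^2$.

## 5 Adaptive Methods for the Inner Problem

Fix an epoch and put $\eta=G/q$. A job consists of *sweeps*. A sweep starts at the working point $y_0$, takes $q$ steps using gradient estimates $v_0,\dots,v_{q-1}$, and leaves the working point at $y_q$.

To form $v_0$, compute three batch gradients at $y_0$, each from $q^2$ new slots, and take a member of the closest pair. This is the median device of Nemirovski and Yudin (1983). For $1\le i<q$, open $q$ new slots with losses $\ell_1,\dots,\ell_q$ and set
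$$v_i=v_{i-1}+\frac1q\sum_{j=1}^q\big(\nabla\ell_j(y_i)-\nabla\ell_j(y_{i-1})\big).$$
A sweep uses at most $4q^2$ slots and $5q^2$ calls.

### 5.1 Adaptive jobs

An adaptive job uses the steps $y_{i+1}=y_i-\frac{\eta}{L}\frac{v_i}{\|v_i\|}$, with no move if $v_i=0$. A counter $S$ is set to $G$ at the start of the epoch, and each sweep adds $\frac1q\sum_i\|v_i\|$ to it. Let $S^-$ be its value when the job begins. The job stops after its $k$-th sweep as soon as
$$\frac G{S^-}-\frac GS\le\frac kq.\tag{2}$$
It keeps two independent uniform samples of its pairs $(y_i,v_i)$ and returns the point with the smaller $\|v_i\|$.

Rule (2) becomes more tolerant as $S$ grows. This enforces the budget on every sample path, so no union bound over checkpoints is needed.

**Lemma 5.1.** *An adaptive job makes at most $q$ sweeps, and an epoch makes at most $2q$. In the comparison run, $\mathbb E\|\nabla h_\tau(\hat x_\tau)\|^2\lesssim\eta^2$ at every checkpoint.*

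### 5.2 Fixed jobs

A fixed job makes one sweep with $y_{i+1}=y_i-v_i/(2L)$. It returns a uniform point among $y_0,\dots,y_{q-1}$.

**Lemma 5.2.** *In the comparison run with fixed jobs, the average of $\mathbb E\|\nabla h_\tau(\hat x_\tau)\|^2$ over the checkpoints of the epoch is at most $20\eta^2$.*

## 6 Conclusion

We have determined how the convergence of memory-based continual learning depends on time and memory. Guaranteeing every iterate costs only a constant factor under an amortized budget. Under a real-time budget, it changes the exponent from $2/3$ to $1/2$.

The guarantees are for Algorithm 1 rather than the update (1). The bounds match in $L,\Delta,\sigma$ only when $\sigma^2\asymp L\Delta$. Theorem 4.5 uses the weight decay that Assumption 3.1 permits, and Theorem 4.6 uses adaptivity of the stream. We report no experiments.

## Appendix A. Theoretical Analysis

### A.1 Additional Lemmas

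**Lemma A.1.** *The gradient variance under $\mathcal D_t$ is at most $G^2$, and $\|\nabla h_t(x^0)\|\le G$. For $s\le t$ and every $x$,*
$$h_s(x^0)-h_t(x)\le3\Delta,\qquad |h_t(x)-h_s(x)|\le2\Delta\tfrac{t-s}t,\qquad\|\nabla h_t(x)-\nabla h_s(x)\|\le2G\tfrac{t-s}t.$$

*Proof.* An $L'$-smooth function $\phi$ with range at most $\Delta'$ satisfies $\|\nabla\phi\|^2\le L'\Delta'$. To see this, compare its values at $x\pm\nabla\phi(x)/L'$. Hence $\|\nabla g_t-\nabla g_1\|^2\le4L\Delta$, and the variance under $\mathcal D_t$ is at most $\sigma^2+4L\Delta$.

The first displayed bound follows by comparing both terms with $g_1$. With smoothness, it gives $\|\nabla h_t(x^0)\|^2\le6L\Delta$. The other two bounds follow from $h_t-h_s=\frac1t\sum_{s<u\le t}(g_u-h_s)$. ∎

**Lemma A.2.** *If $X_k\ge0$ is adapted and $\mathbb E[X_k^2\mid\mathcal F_{k-1}]\le w^2$, then $\mathbb E\sup_k\frac1k\sum_{j\le k}X_j\le5w$.*

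*Proof.* The conditional means are at most $w$. For the centered sums $M_k$, Doob's inequality gives
$$\mathbb E\sup_k(M_k/k)^2\le\sum_{j\ge0}4^{-j}\,\mathbb E\max_{k\le2^{j+1}}M_k^2\le\sum_{j\ge0}4^{1-j}2^{j+1}w^2=16w^2.\qquad∎$$

We also use Theorem 3.5 of Pinelis (1994). If a Hilbert-space martingale $M$ starts at zero and its increments have norms at most $a_j$, then $\Pr(\|M\|\ge r)\le2\exp(-r^2/(2\sum_j a_j^2))$. Integration gives
$$\mathbb E\|M\|^4\le16\Big(\sum_ja_j^2\Big)^2.\tag{3}$$

### A.2 Proof of the Upper Bounds

**Proof of Proposition 4.1.** (a) Let $P$ contain $m$ copies of each of $-\cos x\pm\sin x$, and let $x^0=\pi/4$. With probability $\binom{2m}m^{-1}$, every stored loss is $-\cos x-\sin x$. The iterate then never moves, while $|f'(x^0)|^2=1/2$.

(b) Take $f=-\cos x$ and $g=-\sin x$. The point $x^0=\arctan\rho$ is fixed by (1). ∎

**Proof of Lemma 4.2.** Every pool has at most $m/8$ slots and is discarded after its epoch. During epoch $n$, the current pool and its frozen copy hold at most $2m/8$ examples. Pool $2n$ holds at most $m/8$. For $i\ge1$, pool $2^{i+1}n$ holds at most $(2^{-i}+(3/4)^i)m/8$. The total is at most $7m/8$.

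By Chebyshev's inequality, a pool is irregular with probability at most
$$\sum_{i\ge1}\frac{N2^{-i}}{N^2(9/16)^i}=\frac8N=q^{-3}.$$

Give each slot an independent seed that determines its write times and draws. In the comparison run, no computation depends on the seed of slot $j$ before that slot is opened. The same is then true of the published models and the tasks. Thus the seed is independent of the history leading to its opening. The last write time of the slot up to $\tau$ is uniform on $\{1,\dots,\tau\}$, so its frozen content has law $\mathcal D_\tau$. ∎

**Proof of Lemma 5.1.** *Number of sweeps.* The left side of (2) is below $1$, so $k\le q$. If a job ends with counter $S^+$ after $k$ sweeps, then
$$k-1\le q\,(G/S^--G/S^+).$$
For $k\ge2$ this holds because (2) failed after sweep $k-1$ and $S$ is nondecreasing. The right sides telescope to at most $q$ over the $q$ jobs. There are therefore at most $2q$ sweeps, and $8q^3$ slots suffice.

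*Estimation error.* Condition on the history before a sweep, and let $e_i=\|v_i-\nabla h_\tau(y_i)\|$. The three initial batch errors $a_1,a_2,a_3$ are independent, with $\mathbb Ea_j^2\le\eta^2$. Let $a$ be their median.

The closest pair of estimates is at distance at most $2a$ and contains an estimate with error at most $a$. Hence $e_0\le3a$. Since $a^4\le\sum_{j<l}a_j^2a_l^2$, we get $\mathbb Ee_0^4\le243\eta^4\le(4\eta)^4$.

The later error increments form a martingale with at most $q^2$ terms, each of norm at most $2\eta/q$. By (3) and Minkowski's inequality,
$$\mathbb E[e_i^4\mid\text{history before the sweep}]\le(8\eta)^4.\tag{4}$$

*The counter.* Let $\Pi=h_\tau(y_0)-h_\tau(y_q)$ be the progress of a sweep. Between checkpoints the loss changes by at most $2\Delta/q$ at every point. Telescoping with Lemma A.1 gives
$$\sum_{\text{sweeps}}\Pi\le3\Delta+2\Delta\le G^2/L.\tag{5}$$
Smoothness gives $h_\tau(y_i)-h_\tau(y_{i+1})\ge\frac\eta L(\|v_i\|-e_i-\eta/2)$. Therefore
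$$\frac1q\sum_i\|v_i\|\le\frac{L\Pi}G+\frac1q\sum_ie_i+\frac\eta2.$$
Sum this over at most $2q$ sweeps, setting the errors of unexecuted sweeps to zero. By (4) and (5), the final counter $S_*$ satisfies
$$(\mathbb ES_*^4)^{1/4}\le G+G+16G+G=19G.$$

*The result.* Suppose a job makes $k$ sweeps. By (2), the mean of $\|v_i\|$ over the job is
$$\theta=\frac{S^+-S^-}k\le\frac{S^+S^-}{Gq}\le\frac{S_*^2}{Gq}.$$
Hence $\mathbb E\theta^2\le19^4\eta^2$. Let $\hat v$ and $\hat e$ be the estimate and error at the returned point. Since $\min(a,a')^2\le aa'$ for $a,a'\ge0$, the two independent samples give $\mathbb E\|\hat v\|^2\le\mathbb E\theta^2$.

Let $X_j$ be the mean of $e_i^2$ over sweep $j$ of this job, and zero after the job stops. By (4) and Lemma A.2,
$$\mathbb E\hat e^2\le2\,\mathbb E\sup_k\frac1k\sum_{j\le k}X_j\le640\eta^2.$$
The claim follows from $\|\nabla h_\tau(\hat x_\tau)\|\le\|\hat v\|+\hat e$. ∎

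**Proof of Lemma 5.2.** As above, $\mathbb Ee_0^2\le16\eta^2$. Orthogonality of the martingale increments gives
$$\mathbb Ee_i^2\le16\eta^2+\frac1{4q}\sum_{j<q}\mathbb E\|v_j\|^2.$$
By smoothness,
$$h_\tau(y_i)-h_\tau(y_{i+1})\ge\frac1{4L}\Big(\|\nabla h_\tau(y_i)\|^2+\tfrac12\|v_i\|^2-e_i^2\Big).$$
Summing over $i$ yields $\mathbb E\|\nabla h_\tau(\hat x_\tau)\|^2\le4L\,\mathbb E\Pi/q+16\eta^2$. Average over the $q$ jobs and use (5), which holds for any step rule. ∎

**Proof of Theorem 4.3.** In mode A, epoch $n$ uses at most $10q^3\le10n/64$ calls. The first $t$ steps therefore use at most $t$ calls. A job has $n/q$ steps available. It needs at most $5q^2\le n/q$ calls in mode B, and at most $5q^3\le n/q$ in mode C.

The actual and comparison runs agree when the pool is regular. An irregular pool adds at most $G^2q^{-3}\le\eta^2$ to the expected squared gradient. In an epoch without a pool, $\|\nabla h_\tau(x^0)\|\le G=\eta$. So both lemmas hold for the actual run, up to constants.

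The case $t=1$ follows from Lemma A.1. For $t\ge2$, we have $x^t=\hat x_\tau$ for a checkpoint $\tau$ of some epoch $n$. Since $q_n$ is nondecreasing, $t-\tau\le3n/q_n$ and $t<4n$. Lemma A.1 gives
$$\|\nabla h_t(x^t)\|\le\|\nabla h_\tau(\hat x_\tau)\|+6G/q_n.$$
In modes A and B, $q_n\gtrsim\min\{n,m\}^{1/3}$. In mode C, $q_n\gtrsim\min\{n^{1/4},m^{1/3}\}$. Lemma 5.1 now proves (A) and (C).

In mode B, each result of epoch $n$ is published for at most $2n/q_n$ steps. By Lemma 5.2, these results contribute $O(nG^2/q_n^2)$ to the sum. Summing over the powers of two $n\le T$ proves (B). ∎

**Proof of Corollary 4.4.** Order the memory randomly. When $j$ distinct examples have been used, repeat a uniform one of them with probability $j/|P|$, and otherwise take the next unused one. This simulates $m$ independent uniform draws from $P$. Mixing with draws from $C$ gives samples for $(f+\rho g)/(1+\rho)$.

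The variance and initial-gap bounds of Lemma A.1 hold for any convex combination of tasks. Run one adaptive job with the largest integer $q\ge1$ such that $5q^3\le\min\{T,m\}$, and return $x^0$ if there is none. The proof of Lemma 5.1 applies with a single checkpoint and gives the first claim. The others follow from $\|\nabla g\|^2\le L\Delta$ and from expanding the square. ∎

## Appendix B. The Computational Cost of a New Task

For both lower bounds, take $x^0=0$. It suffices to construct instances satisfying Assumption 3.1 with $L=\Delta=\sigma=c_0$ for a universal constant $c_0$. Indeed, replace each loss $\phi$ by $x\mapsto\frac W{c_0L}\phi(Lx/\sqrt W)$. This gives the required parameters and multiplies squared gradient norms by $W/c_0^2$.

**Lemma B.1.** *For all integers $R\ge1$ and $Q\ge0$, there are a random task $P$ with loss $f$ and a random one-example task $g$ with the following property. They satisfy Assumption 3.1 with universal constants. If an algorithm makes at most $Q$ calls to $P$, is then given $g$, and makes fewer than $2R^3$ further calls, its output $x$ satisfies*
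$$\mathbb E\|(1-\lambda)\nabla f(x)+\lambda\nabla g(x)\|^2\gtrsim R^{-2}\quad\text{for every }\lambda\in\Big[\frac1{64R},\frac12\Big].$$

*Proof.* **Construction.** Put $\gamma=1/(32R)$ and write $x=(z_0,\dots,z_R)$ with $z_k\in\mathbb R^D$. Draw independent uniform vectors $p_0,\dots,p_R\in\{\pm1\}^D$. Given these, draw $u_{ik}\in\{\pm1\}^D$ for $1\le i\le n$ and $1\le k\le R$, with independent entries and mean $\gamma p_k$. We choose $D$ and $n$ below. Define
$$\Lambda_k(a)=\frac1D\sum_ja_j\tanh(\sqrt Dz_{kj}),\qquad y_k=\Lambda_k(p_k)\in[-1,1].$$
As a function of $x$, $\Lambda_k(a)$ has value, gradient norm and Hessian norm at most $\|a\|_\infty$.

Fix a smooth nondecreasing $\omega$ that equals $0$ on $(-\infty,1/8]$ and $\pi/2$ on $[1/4,\infty)$. Put $\Psi=\sin^2\omega$ and
$$\Theta_k=\Psi(y_{k-1})\prod_{l=k}^R(1-\Psi(y_l)),\qquad\mathcal N_i=\sum_{k=1}^R\Theta_k\Lambda_k(u_{ik}-\gamma p_k).$$
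The losses are
$$f_i=\frac\gamma4\|x\|^2-\gamma\sum_{k=1}^R\Psi(y_{k-1})(1+y_k)-\mathcal N_i,\qquad g=\frac\gamma4\|x\|^2-y_0.$$

**Regularity.** Each term $\Psi(y_{k-1})(1+y_k)$ has a bounded Hessian and involves two consecutive blocks. Their sum therefore has Hessian norm $O(1)$.

For $\mathcal N_i$, let $\omega_l=\omega(y_l)$ and consider the unit vector
$$\Phi=\bigotimes_{l=0}^R(\cos\omega_l,\sin\omega_l).$$
Its squared entries are the law of independent bits with means $\Psi(y_l)$. Under this law, $\Theta_k$ is the probability that the last nonzero bit has index $k-1$. Hence $\mathcal N_i=\langle\Phi,Z\Phi\rangle$, where $Z$ is diagonal and each diagonal entry is zero or some $\Lambda_k(u_{ik}-\gamma p_k)$.

Differentiate with respect to the angles. The vectors $\partial_l\Phi$ and $\partial_l\partial_{l'}\Phi$ for $l<l'$ are orthonormal, and $\partial_l^2\Phi=-\Phi$. Along any unit-speed line in $x$, we have $\sum_l\dot\omega_l^2=O(1)$ and $\sum_l|\ddot\omega_l|=O(1)$, because the angles depend on disjoint blocks. Thus $\|\dot\Phi\|$ and $\|\ddot\Phi\|$ are $O(1)$. The product rule gives
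$$|\mathcal N_i|+\|\nabla\mathcal N_i\|+\|\nabla^2\mathcal N_i\|\lesssim\max_k\|u_{ik}-\gamma p_k\|_\infty\le2.\tag{6}$$
This bounds smoothness and variance. Since $\gamma R\le1$, the quantities $f(0)-\inf f$ and $\sup|f-g|$ are also $O(1)$.

**The gradient is large if $y_R\le1/4$.** Let $\bar{\mathcal N}$ be the mean of the $\mathcal N_i$, and put $F=(1-\lambda)(f+\bar{\mathcal N})+\lambda g$. Take the first $k$ with $y_k\le1/4$. Since $\Psi'\ge0$, $\lambda\ge\gamma/2$ and $1-\lambda\ge1/2$,
$$\nabla_{z_k}F=\frac\gamma2(z_k-c\nabla_{z_k}y_k)\quad\text{for some }c\ge1.$$
With $w_j=p_{kj}\sqrt Dz_{kj}$, this gives
$$\|\nabla_{z_k}F\|^2=\frac{\gamma^2}{4D}\sum_j(c\operatorname{sech}^2w_j-w_j)^2.$$
Since $y_k\le1/4$, at least $D/6$ coordinates have $\tanh w_j\le1/2$. For each of them, $c\operatorname{sech}^2w_j-w_j\ge1/5$. Indeed, either $|\tanh w_j|\le1/2$, so that $\operatorname{sech}^2w_j\ge3/4$ and $w_j<0.55$, or else $w_j<-1/2$. Hence $\|\nabla F\|\ge\gamma/25$.

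**The output has $y_R<1/8$ with probability at least $3/4$.** Let $U_k$ be the open set where $y_l<1/8$ for all $l\ge k$. On $U_0$, $f_i$ equals $f_i^{(0)}=\frac\gamma4\|x\|^2$. On $U_k$ with $k\ge1$, the terms of index above $k$ vanish. The two terms of index $k$ combine into
$$-\Psi(y_{k-1})\big(\gamma+\Lambda_k(u_{ik})\big),$$
which does not involve $p_k$. So on $U_k$, $f_i$ agrees with a globally defined function $f_i^{(k)}$ determined by $u_{ik}$ and the data of the blocks below $k$.

Assign the query points before $g$ is revealed to group $0$. Divide the later query points and the output into consecutive groups $1,\dots,R$ of size at most $s=2R^2$. Consider the surrogate run in which group $k$ is answered using $f_i^{(k)}$. If each of its points in group $k$ lies in $U_k$, for every $k$, then it coincides with the actual run by induction.

In the surrogate run, fix the algorithm's seed and the data of the blocks below $k$, where $k\ge1$. The points of group $k$ depend only on at most $s$ adaptively selected rows $u_{ik}$. Pad these to $s$ distinct rows. Given $p_k$, they are i.i.d. Given the rows, the coordinates $p_{kj}$ are therefore independent, with means $\nu_j$ that are i.i.d. over $j$.

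The quantity $\mathbb E|\nu_j|$ is the total variation distance between $s$ signs of mean $\gamma$ and $s$ signs of mean $-\gamma$. The divergence per sign is at most $4\gamma^2$. Pinsker's inequality gives $\mathbb E|\nu_j|\le\gamma\sqrt{2s}=1/16$. At any point of group $k$,
$$y_k\le\frac1D\sum_j|\nu_j|+\frac1D\sum_j(p_{kj}-\nu_j)\tanh(\sqrt Dz_{kj}).$$
Apply Hoeffding's inequality to the first average, and conditionally on the rows to the second. Except with probability $2e^{-D/2048}$,
$$y_k\le\tfrac1{16}+\tfrac1{64}+\tfrac1{32}<\tfrac18.$$
For blocks $l>k$, and for all blocks in group $0$, the same bound holds with $\nu=0$. A union bound proves the claim when $D$ is a large multiple of $\log((Q+2R^3)(R+1))$.

**Conclusion.** By linearity, (6) holds for $\bar{\mathcal N}$ with the averaged rows. By the law of large numbers, we can choose $n$ so that $\sup_x\|\nabla\bar{\mathcal N}\|\le\gamma/50$ with probability at least $3/4$. With probability at least $1/2$, the gradient at the output then has norm at least $\gamma/50$. ∎

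**Proof of Theorem 4.5.** Apply Lemma B.1 with $Q=\lceil bT\rceil$.

(a) Let $R=\lceil(bT)^{1/4}\rceil$ and $\ell=\lceil T/(64R)\rceil$. Present $P$ for $T-\ell$ steps and $g$ for $\ell$ steps. The weight $\lambda=\ell/T$ lies in the required interval. Since $b\le R^2$, the number of calls after the switch is at most $b\ell\le R^3/64+b<2R^3$.

(b) Let $R=\lceil(bT)^{1/3}\rceil$ and switch after $\lceil T/2\rceil$ steps. For $t\in[3T/4,T]$, the weight of $g$ lies in $[1/8,1/2]$, and at most $R^3$ calls have been made. ∎

## Appendix C. Exhausting the Replay Memory

In this appendix, $|v|^2=\frac1D\sum_jv_j^2$ for $v\in\mathbb R^D$. Let $\varpi(p)=\gamma^{-1}\cos^2(\pi p/(2\gamma))$ on $[-\gamma,\gamma]$. This density vanishes at the endpoints and has Fisher information $\pi^2/\gamma^2$. We first show that an accurate mean estimate exposes many of the examples used to compute it.

**Lemma C.1.** *Let $\gamma\le10^{-4}$ and $D\ge m^2$. Draw $p\sim\varpi^{\otimes D}$ and then rows $u_i\in\{\pm1\}^D$ with independent entries and mean $p$. Let $\hat p\in[-\gamma,\gamma]^D$ be a randomized function of $(u_i)_{i\in I}$, where $I$ is fixed and has at most $m$ elements. Put*
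$$\xi_{ij}=\frac{u_{ij}-p_j}{1-p_j^2},\qquad c_i=\frac1D\sum_j(\hat p_j-p_j)\xi_{ij}.$$
*Call $i$* traced *if $c_i>1/(4m)$, and let $J$ count the traced indices in $I$. Then*
$$\gamma^2\,\mathbb EJ+\gamma^{-2}\,\mathbb E|\hat p-p|^2\ge1/50.$$
*Each $i\notin I$ is traced with probability at most $128\gamma^2m^2/D$.*

*Proof.* The variable $\xi_{ij}$ is the derivative in $p_j$ of the log-likelihood of $u_{ij}$. Integration by parts gives
$$\mathbb E\Big[(\hat p_j-p_j)\Big(\sum_{i\in I}\xi_{ij}+\frac{\varpi'(p_j)}{\varpi(p_j)}\Big)\Big]=1.$$
Averaging over $j$ and using Cauchy–Schwarz,
$$1\le\mathbb E\sum_{i\in I}c_i+\frac\pi\gamma\sqrt{\mathbb E|\hat p-p|^2}.$$
Let $\Gamma=(\langle\xi_i,\xi_{i'}\rangle/D)_{i,i'\in I}$. Its diagonal entries are at most $2$, and its other entries have second moment at most $4/D$. Bounding the off-diagonal part in Frobenius norm gives $\mathbb E\|\Gamma\|\le4$. Also,
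$$\sum_{i\in I}c_i^2\le\|\Gamma\|\,|\hat p-p|^2\le4\gamma^2\|\Gamma\|.$$
Splitting $I$ into untraced and traced indices gives $\mathbb E\sum_{I}c_i\le\frac14+4\gamma\sqrt{\mathbb EJ}$. Therefore
$$\frac9{16}\le(16+\pi^2)\big(\gamma^2\mathbb EJ+\gamma^{-2}\mathbb E|\hat p-p|^2\big),$$
which proves the first claim.

For $i\notin I$, the $\xi_{ij}$ are independent and centered given $(p,\hat p)$. Thus $\mathbb Ec_i^2\le8\gamma^2/D$, and Chebyshev's inequality proves the second claim. ∎

**Proof of Theorem 4.6.** Set
$$R=\lceil m^{1/3}\rceil,\quad\gamma=\frac{10^{-4}}R,\quad n=100m+\frac{2\cdot10^4}{\gamma^2},\quad K=\Big\lceil\frac{B+n(R+1)}{\gamma^2}\Big\rceil.$$
Let $D=\lceil c_1m^3\log(B+2)\rceil$ for a sufficiently large universal $c_1$.

*Step 1: the losses.* An *address* is a pair $a=(r,A)$ with $r\in[K]$ and $A\subseteq[n]$. Assign to the addresses words $\vartheta^a\in\{0,\pi/2\}^D$ at pairwise Hamming distance at least $D/4$. A greedy choice works because $K2^n\le e^{D/8}$.

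Independently for each address, draw $p^a$ and rows $u_i^a$ for $i\notin A$ as in Lemma C.1. Set $u_i^a=0$ for $i\in A$. Write $x=(\theta,\varphi)/\sqrt D\in\mathbb R^{2D}$ and
$$\delta_a=\frac1D\sum_j\sin^2(\theta_j-\vartheta_j^a).$$
Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ up to $1/20$, equals $0$ from $1/10$ on, and has $|\psi'|\le40$. The task $P$ consists of the $n$ losses
$$f_i=\sum_a\psi(\delta_a)\,\frac1D\sum_ju_{ij}^a\sin\varphi_j,$$
with mean $f$. The later tasks are the single examples $\pm s_a$, where
$$s_a=\frac1D\sum_j\big(\cos(\theta_j-\vartheta_j^a)+\cos\varphi_j\big).$$
For $a\ne a'$ we have $\delta_a+\delta_{a'}\ge1/4$, so the summands of $f_i$ have disjoint supports. All values, gradients and Hessians are therefore $O(1)$.

Let $\mu^a=\frac1n\sum_iu_i^a$. Let $\mathcal G$ be the event that $|\mu^a-(1-\#A/n)p^a|\le\gamma/100$ for every address. The squared coordinate deviations are independent, lie in $[0,4]$, and have mean at most $1/n$. Hoeffding's inequality gives
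$$\Pr(\mathcal G^c)\le K2^n\exp(-10^{-8}\gamma^4D/32)\le10^{-4}.$$

*Step 2: a small gradient yields a mean estimate.* Given $x$ and $\lambda\ge625\gamma$, let $\hat p_j$ be $\lambda\tan\varphi_j$ clipped to $[-\gamma,\gamma]$, and zero if $\cos\varphi_j=0$. We claim that on $\mathcal G$, whenever $\#A\le m$,
$$\|\nabla(f+\lambda s_a)(x)\|\ge\tfrac12|\hat p-p^a|-\gamma/50.\tag{7}$$

If $\delta_a>1/20$, consider the first $D$ coordinates of the gradient. The contribution of $\lambda s_a$ has norm $\lambda\sqrt{\delta_a}\ge125\gamma$. That of $f$ has norm at most $40\max_{a'}|\mu^{a'}|\le80\gamma$. Since $|\hat p-p^a|\le2\gamma$, (7) follows.

If $\delta_a\le1/20$, the last $D$ coordinates have norm $|\mu^a\cos\varphi-\lambda\sin\varphi|$, with products taken coordinatewise. We have $|\mu^a-p^a|\le\gamma/50$. In each coordinate,
$$|p_j^a\cos\varphi_j-\lambda\sin\varphi_j|\ge\tfrac12|\hat p_j-p_j^a|.$$
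When $|\cos\varphi_j|\ge1/2$, this follows by factoring out the cosine. Otherwise the left side exceeds $\gamma$. This proves (7).

*Step 3: the stream.* Present $P$ for $T_0=\lceil T/2\rceil$ steps. Let $M$ be the index set of the retained examples, and give it to the learner for free. Put $\ell=\lfloor T/(8R)\rfloor\ge T/(16R)$ and $A_1=\emptyset$.

In round $k=1,\dots,R$, draw a new uniform $r_k\in[K]$ and set $a_k=(r_k,A_k)$. Present $s_{a_k}$ for $2\ell$ steps and then $-s_{a_k}$ for $2\ell$ steps. After the last round, present the zero loss.

Choose a test time $t_k$ uniformly among steps $\ell+1,\dots,2\ell$ of round $k$. At that time,
$$h_{t_k}=\frac{T_0}{t_k}(f+\lambda s_{a_k}),\qquad\lambda\ge\frac1{16R}=625\gamma.$$
Decode $\hat p$ from $x^{t_k}$, and put $\mathcal E_k=|\hat p-p^{a_k}|^2$. Form $A_{k+1}$ by adding to $A_k$ the indices traced at address $a_k$. Let $J_k$ count the added indices that lie in $M$. Then $\sum_kJ_k\le m$.

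*Step 4: selection and side information.* Fix $k$. Condition on the learner's seed, the test times, and $r_1,\dots,r_{k-1}$. Let $\Xi_r$ collect the data of all addresses with first component $r$. The $\Xi_r$ are independent; call their joint law $\mathbb P$.

The tuple $Z$ consisting of $M$, the retained bits, and $A_1,\dots,A_k$ is a function of $\Xi$. Its entropy is at most $B+n(R+1)$, and $r_k$ is independent of $\Xi$.

For a value $z$, let $\mathbb P_z=\mathbb P(\cdot\mid Z=z)$. Let $V_r$ be the rows of $\Xi_r$ indexed by the set $M$ specified in $z$, and let $V=(V_r)_r$. The model $x^{t_k}$ is a function of $(z,V,r_k)$.

Define a law $\mathbb Q_{z,r}$ on $(\Xi_r,V)$ as follows. Draw $\Xi_r$ from its prior, and then draw the rest of $V$ from $\mathbb P_z(\cdot\mid V_r)$, chosen arbitrarily where this is undefined. By the chain rule,
$$\mathrm{KL}\big(\mathbb P_z^{\Xi_r,V}\,\|\,\mathbb Q_{z,r}\big)=\mathrm{KL}\big(\mathbb P_z^{V_r}\,\|\,\mathbb P^{V_r}\big)+\mathbb E_z\,\mathrm{KL}\big(\mathbb P_z^{\Xi_r\mid V}\,\|\,\mathbb P^{\Xi_r\mid V_r}\big).$$
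Both $\mathbb P^V$ and $\mathbb P^{\Xi\mid V}$ are products over $r$, and divergence from a product measure is superadditive. The sum over $r$ is therefore at most
$$\mathrm{KL}(\mathbb P_z\|\mathbb P)=\log\frac1{\mathbb P(Z=z)}.$$
Averaged over $z$ and $r$, the divergence is at most $\gamma^2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\gamma$.

Under $\mathbb Q_{z,r}$, the data at $a_k$ has its prior law. The estimate $\hat p$ is a randomized function of its rows in $M\setminus A_k$, so Lemma C.1 applies. Since $\gamma^2J_k+\gamma^{-2}\mathcal E_k$ lies in $[0,\gamma^2m+4]$, the actual run satisfies
$$\gamma^2\mathbb EJ_k+\gamma^{-2}\mathbb E\mathcal E_k\ge\tfrac1{50}-\gamma(\gamma^2m+4)\ge0.019.\tag{8}$$
Likewise, an index outside $M$ is traced in round $k$ with probability at most $128n\gamma^2m^2/D+\gamma\le2\gamma$.

*Step 5: summation.* Average (8) over $k$. Since $\gamma^2m/R\le10^{-8}$,
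$$\frac1R\sum_k\mathbb E\mathcal E_k\ge0.018\gamma^2.$$
Except with probability $3\cdot10^{-4}$, the event $\mathcal G$ holds and every $A_k$ is contained in $M$. On that event, (7) and $T_0/t_k\ge1/2$ give
$$\mathcal E_k\le32\|\nabla h_{t_k}(x^{t_k})\|^2+0.0032\gamma^2.$$
Off that event, $\mathcal E_k\le4\gamma^2$. Hence
$$\frac1R\sum_k\mathbb E\|\nabla h_{t_k}(x^{t_k})\|^2\ge\frac{\gamma^2}{3200}.$$
The choice of $t_k$ does not affect the tasks or models of round $k$. Therefore
$$\frac1T\sum_{T/2<t\le T}\mathbb E\|\nabla h_t(x^t)\|^2\ge\frac{\ell R}T\cdot\frac{\gamma^2}{3200}\gtrsim m^{-2/3}.$$
Some fixed value of the environment's randomness attains this bound. The rescaling in Appendix B completes the proof. ∎
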